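# Closed Forms for Rate-Distortion: Classifying the Finite Distortion Measures Solvable for All Sources at a Given Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few rate-distortion problems, such as Hamming distortion, are solved by formulas valid for every source. The others are solved numerically. We locate the boundary exactly, for finite alphabets and finite distortion values. The solution is parametrized as usual by the slope of the rate-distortion curve, and is regarded as a function of the source distribution.

Each optimal support defines a configuration of vectors, which splits into 3-connected pieces. We prove that the solution on that support can be written with radicals, exponentials, logarithms and indefinite integrals if and only if every piece on four or more points is of one of nineteen types. Seventeen of these have at most four roots. The other two, six points on a conic and the vertices of a cube, have six and eight roots that are paired off by a hidden symmetry. No genericity of the distortion is assumed.

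In this sense, every problem on at most four source letters has a closed form. With equal source and reproduction alphabets, squared error on $N$ equally spaced points has one at every slope exactly when $N\le4$. Absolute error has one exactly when $N\le5$, and Hamming distortion on $n$-bit words exactly when $n\le2$.

## 1 Introduction

The limits of lossy compression are described by the rate-distortion (RD) function of Shannon (1959). For a source $p$ on a finite alphabet $\mathcal X$, a finite reproduction alphabet $\mathcal Y$ and a distortion measure $d:\mathcal X\times\mathcal Y\to\mathbb R_{\ge0}$, it is

$$R(D):=\min_{q(y|x)}\{I(X;Y):\ \mathbb E\,d(X,Y)\le D\}.$$

A solution is normally given parametrically, by the optimal test channel at which the curve has slope $-\beta$ (Berger, 1971). Its output marginal is a fixed point of the iteration $BA_\beta$ of Blahut (1972), and so a root of $Id-BA_\beta$.

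For Hamming distortion, Erokhin (1958) wrote this root down for every source. Further explicit solutions appear in Berger (1971) and Tan and Yao (1975), and Xu, Huang and You (2026) give conditions for constructing them. In the absence of a formula, Agmon (2022) tracks the optimal root numerically, and finds that it is surrounded by many other roots. This raises a basic question: for which distortion measures is a formula really unavailable? Huffmann and Boche (2025) show that no algorithm selects an optimizer for all RD problems at once, but that does not decide the matter for a given distortion.

We answer the question by studying the optimal root together with the other roots on its support. They are its Galois conjugates over the field of rational functions of $p$. We classify the cases in which their Galois group is solvable (Theorem 3), and deduce a necessary and sufficient condition for a closed form (Theorem 1). The condition applies to every finite distortion matrix and is tested by linear algebra. It concerns formulas at a given slope that hold on an open set of sources.

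The number of roots is known. They are the critical points of a product of powers of linear forms, which were counted by Varchenko (1995) and by Orlik and Terao (1995). The count is the beta invariant of Crapo (1967). It equals one exactly for series-parallel matroids (Brylawski, 1971), and Oxley (1982) determined the matroids where it is at most four. In statistics, Huh (2014) classified the models whose likelihood equations have a single root. Counting does not decide solvability, however: two problems with the same matroid can have different answers.

Galois theory was applied to particular optimization problems by Bajaj (1988). The closest classification known to us is that of Esterov (2019), for polynomial systems with prescribed monomials and generic coefficients. Here the coefficients need not be generic, and exceptional cases appear. Our main new tool is Proposition 6, which constrains how the roots can be grouped into blocks. Since Theorem 3 concerns arbitrary vector configurations, it also determines which linear statistical models have a maximum likelihood estimator in radicals.

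The paper has three parts. Part I states the classification and applies it to classical distortions. Part II develops the Galois theory of RD roots and classifies the solvable cases. Part III contains the remaining proofs.

**Notations.** We write $N:=|\mathcal X|$. Sources have full support, and logarithms are natural. The coordinatewise product and quotient of vectors are $z\circ g$ and $p/z$. We set $p(T):=\sum_{e\in T}p_e$. The symmetric group is $\mathfrak S_n$.

# Part I. Which rate-distortion problems have a closed form

Section 2 attaches a vector configuration to each optimal support and states the main theorem. Section 3 applies it.

## 2 The classification

### 2.1 The configuration of an optimal support

Fix $d$ and $\beta>0$, and set $A_{xy}:=e^{-\beta d(x,y)}$. For a distribution $r$ on $\mathcal Y$, write $Z:=Ar$. We recall the following from Berger (1971) and Blahut (1972). The optimal Lagrangian is

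$$\Phi_\beta(p):=\min_D\{R(D)+\beta D\}=\min_r\Big\{-\sum_xp_x\log Z_x\Big\}.$$

The minimizing $Z$ is unique, and $r$ is a minimizer if and only if

$$\sum_x\frac{p_x}{Z_x}A_{xy}\le1\quad\text{for all }y,\quad\text{with equality when }r_y>0.\tag{1}$$

An optimal test channel is then $q(y|x)=r_yA_{xy}/Z_x$.

Call a nonempty set $S\subseteq\mathcal Y$ a *face* if some positive vector $g$ satisfies $\sum_xg_xA_{xy}\le1$ for all $y$, with equality exactly on $S$. Its *region* $V_S$ consists of the sources $g\circ Ar$, where $g$ is such a vector and $r$ has support $S$. By (1), $r$ is optimal for that source. The regions are open, and they cover almost all sources (Section B).

The *configuration* of $S$ is the family of vectors, indexed by $E:=\mathcal X\cup\{0\}$,

$$a_x:=(A_{xy})_{y\in S}\quad(x\in\mathcal X),\qquad a_0:=(1,\dots,1).$$

Rescaling a vector will make no difference, so we also view them as points of a projective space.

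### 2.2 Pieces

For any configuration $(a_e)_{e\in E}$, let $\operatorname{rk}T$ be the dimension spanned by $T\subseteq E$, and set

$$\lambda(T):=\operatorname{rk}T+\operatorname{rk}(E\setminus T)-\operatorname{rk}E,\qquad \nu:=(-1)^{\operatorname{rk}E}\sum_{T\subseteq E}(-1)^{|T|}\operatorname{rk}T.$$

The integer $\nu$ is Crapo's beta invariant, renamed here because $\beta$ denotes the slope. It counts roots (Section 4).

The configuration is *connected* if $\lambda(T)\ge1$ for all proper nonempty $T$. This holds for every face (Section B). A *2-separation* is a partition $E=T\sqcup T'$ with $|T|,|T'|\ge2$ and $\lambda(T)=1$. A connected configuration without one is *3-connected*.

At a 2-separation, the spans of $T$ and $T'$ meet in the span of a single vector $a_*$. We *split* the configuration into the two smaller ones $T\cup\{*\}$ and $T'\cup\{*\}$. Splitting repeatedly, in any order, ends in 3-connected configurations, called the *pieces*.

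Pieces on at most three points have $\nu=1$. By Oxley (1982), the remaining pieces with $\nu\le4$ have one of the following seventeen matroids. We use the names in Oxley (2011), and omit the matroids not representable over $\mathbb C$.

| $\nu$ | Matroids |
|---|---|
| 2 | $U_{2,4}$, $M(K_4)$ |
| 3 | $U_{2,5}$, $U_{3,5}$, the whirl $\mathcal W^3$, the wheel $M(\mathcal W_4)$ |
| 4 | $U_{2,6}$, $U_{4,6}$, $Q_6$, $O_7$, $O_7^*$, $F_7^-$, $(F_7^-)^*$, $\mathcal W^4$, $M(\mathcal W_5)$, $M(K_5\setminus e)$, $M^*(K_5\setminus e)$ |

Two more types are needed.

- A *conic* consists of six points on a plane conic, no three collinear. It has $\nu=6$.
- A *cube* consists of eight points in projective 3-space with the same matroid, $R_8$, as the vertices of an ordinary cube. It has $\nu=8$.

### 2.3 The main theorem

Let $\mathbb C(p)$ be the field of rational functions on the simplex of sources. An analytic function of $p$ has a *closed form* if, near some point, it lies in the last field of a tower of fields of meromorphic functions

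$$\mathbb C(p)=F_0\subseteq F_1\subseteq\dots\subseteq F_m,\qquad F_{j+1}=F_j(u_j),\tag{2}$$

where either $du_j$ or $du_j/u_j$ has its coefficients in $F_j$. This permits arbitrary constants, arithmetic, radicals, exponentials, logarithms and indefinite integrals, nested to any depth.

**Theorem 1.** *Let $d$ be a finite distortion matrix, let $\beta>0$, and let $S$ be a face. The following are equivalent.*

(a) *$\Phi_\beta$ has a closed form on some nonempty open subset of $V_S$.*

(b) *On $V_S$, the optimal $Z$ is an algebraic function of $p$ that is expressible by radicals in the $p_x$ and $A_{xy}$.*

(c) *Every piece of the configuration of $S$ has $\nu\le4$, or is a conic or a cube.*

The proof is in Section B. Given $Z$, one obtains $r$ by linear algebra, and then $q$, $D$ and $R$ explicitly. Conversely, a closed form for an optimal test channel, or for the pair $(D,R)$, gives one for $\Phi_\beta=R+\beta D$. The theorem therefore covers each of these ways to present a solution.

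The dependence on $p$ matters. Special families of sources can be explicit even when (c) fails, as for three consecutive bits of a symmetric Markov source (Krishnamachari, 2026). We also make no claim about formulas that use a parameter other than the slope.

## 3 Classical distortion measures

Say that $d$ is *solvable at $\beta$* if the conditions of Theorem 1 hold for every face. The following is proved in Section C.

**Corollary 2.** *Every finite distortion matrix with $N\le4$ is solvable at every slope. Moreover, for $\mathcal Y=\mathcal X$:*

1. *The weighted Hamming distortion $w_x\mathbf 1\{x\ne y\}$, with $w_x>0$, is solvable at every slope, for every $N$.*
2. *Squared error on $\{1,\dots,N\}$, with $N\ge5$, is unsolvable at all sufficiently large $\beta$.*
3. *Absolute error on $\{1,\dots,N\}$ is solvable at every slope if $N\le5$, and at no slope if $N\ge6$.*
4. *Hamming distance on $\{0,1\}^n$ is solvable at every slope if $n\le2$, and at no slope if $n\ge3$.*

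The first item recovers the existence of Erokhin's formula. By the last, there is no analogous formula for three arbitrarily correlated bits.

# Part II. The Galois group of rate-distortion roots

Section 4 recalls the facts we use. Section 5 describes the Galois group and its behaviour when one weight vanishes. Section 6 combines these in an induction.

## 4 Preliminaries: matroids, roots and permutation groups

Represent a configuration by the subspace $L\subseteq\mathbb C^E$ of all vectors $(a_e\cdot r)_{e\in E}$. Its *dual* is $L^\perp$, taken with respect to the standard bilinear form. The *deletion* $L\setminus e$ is the projection of $L$ to $\mathbb C^{E\setminus e}$. The *contraction* $L/e$ is the projection of $\{z\in L:z_e=0\}$. Duality exchanges deletion and contraction, and preserves $\lambda$.

A *triangle* is a minimal dependent set of size three, and a *triad* is a triangle of the dual. A triangle and a triad never share exactly one element. The following facts are in Crapo (1967), Brylawski (1971) and Oxley (1982, 2011). Throughout, $|E|\ge2$.

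- We have $\nu(L)=\nu(L^\perp)\ge0$, and $\nu(L)>0$ exactly when $L$ is connected. In that case $\nu(L)$ is the product of the invariants of the pieces.
- If $L$ is connected and $|E|\ge3$, then $\nu(L)=\nu(L\setminus e)+\nu(L/e)$ for every $e$.
- For $n$ points of rank $k$, $\nu\le\binom{n-2}{k-1}$, with equality in general position. For $n$ distinct points spanning a plane,
$$\nu=\binom{n-2}2-\sum_\ell\binom{|\ell|-1}2,\tag{3}$$
where $|\ell|\ge2$ is the number of points on the line $\ell$.
- If $L$ is 3-connected and $|E|\ge4$, then every $L\setminus e$ and $L/e$ is connected. By Tutte (1966), one of them is 3-connected unless the matroid is a wheel or a whirl. The smallest of these are $M(K_4)$ and $U_{2,4}$. In rank $k$, wheels have $\nu=k-1$ and whirls have $\nu=k$.

A *weight* is a vector $p$ indexed by $E$ with $p(E)=0$. A *root* at $p$ is a vector $z\in L$ with no zero coordinate, taken up to scale, such that

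$$g:=p/z\in L^\perp.$$

Equivalently, it is a critical point of $\sum_ep_e\log z_e$ on $\mathbb P(L)$. For a face, take $p_0=-1$ and $z=(1,Z)$. The definition then becomes the system of equalities in (1), which are the Blahut-Arimoto fixed-point equations on $S$. For generic weights there are exactly $\nu(L)$ roots, all nondegenerate (Varchenko, 1995; Orlik and Terao, 1995).

A transitive permutation group is *primitive* if it preserves no nontrivial partition. We use the following from Dixon and Mortimer (1996). A nontrivial normal subgroup of a primitive group is transitive. A solvable primitive group consists of affine maps of some $\mathbb F_\ell^k$, with $\ell$ prime, and its linear part is irreducible. In prime degree its point stabilizers are therefore cyclic, and in degree 8 they have order 7 or 21. In degrees 5 and 8 its Sylow 2-subgroups are thus abelian, so **it has no subquotient $\mathfrak S_4$**.

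## 5 The Galois group and its degenerations

Let $K$ be the field of rational functions on the space of weights. Let $\Omega(L)$ be the set of roots over an algebraic closure of $K$, and let $K(L)$ be generated over $K$ by their coordinate ratios. The *Galois group* $G(L):=\operatorname{Gal}(K(L)/K)$ permutes $\Omega(L)$. Our goal is the following.

**Theorem 3.** *Let $L$ be 3-connected, with $|E|\ge4$. If $\nu\le4$, then $G(L)=\mathfrak S_\nu$. If $\nu\ge5$, then $G(L)$ is solvable if and only if $L$ is a conic or a cube.*

We now state its ingredients, which are proved in Section A.

**Proposition 4.** *If $L$ is connected, then $G(L)$ is transitive and $G(L^\perp)\cong G(L)$ as permutation groups. If $L$ splits into $L_1$ and $L_2$, then $G(L)=G(L_1)\times G(L_2)$, acting on $\Omega(L_1)\times\Omega(L_2)$.*

When a weight $p_e=z_eg_e$ vanishes, either $z_e$ or $g_e$ must vanish. The sub-optimal RD roots of Agmon (2022) arise from the same alternative: a letter has zero mass, or it satisfies its equation. Related degenerations are used to count critical points by Agostini et al. (2023). We need to record the Galois action as well.

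**Proposition 5.** *Let $L$ be connected, with $|E|\ge3$. Let $v$ be a valuation of $K(L)$ extending the order of vanishing along $p_e=0$. Then $\Omega(L)=\Omega_{\setminus e}\sqcup\Omega_{/e}$, where, after rescaling,*

- *a root in $\Omega_{\setminus e}$ has $v(z_i)=0$ for all $i$;*
- *a root in $\Omega_{/e}$ has $v(z_e)=1$, and $v(z_i)=0$ for $i\ne e$.*

*The stabilizer $H_e\le G(L)$ of $v$ is isomorphic to the Galois group of the compositum $K(L\setminus e)K(L/e)$. Its actions on $\Omega_{\setminus e}$ and $\Omega_{/e}$ are those on $\Omega(L\setminus e)$ and $\Omega(L/e)$.*

In particular, solvability passes to deletions and contractions. A solvable group of large degree could still arise by grouping the roots into blocks. The next result restricts this severely.

**Proposition 6.** *Let $L$ be 3-connected, with $|E|\ge4$. Consider a $G(L)$-invariant partition of $\Omega(L)$ into blocks of size greater than one. For every $e$, all blocks contain the same number of roots from $\Omega_{/e}$. Hence every block meets both $\Omega_{\setminus e}$ and $\Omega_{/e}$.*

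**Proposition 7.** *Suppose that $L$ and $L\setminus e$ are 3-connected, $|E|\ge5$, and $G(L\setminus e)$ is primitive. If $H_e$ acts faithfully on $\Omega_{/e}$, then $L/e$ is 3-connected.*

Two lemmas deal with the exceptional configurations.

**Lemma 8.** *Let $L$ be 3-connected, with $\nu\ge4$. If $\nu(L\setminus e)=\nu(L/e)$ for every $e$, then $L$ has no triangle and no triad.*

**Lemma 9.** (a) *The roots of a conic or a cube are partitioned into pairs invariantly under $G(L)$. Hence $G(L)\le\mathfrak S_2\wr\mathfrak S_{\nu/2}$ is solvable.*

(b) *If $L$ has matroid $U_{3,6}$ and its roots have an invariant partition into pairs, then $L$ is a conic.*

## 6 Classification of the solvable pieces

*Proof of Theorem 3.* Write $G:=G(L)$. We use the following observation. If one of $L\setminus e$ and $L/e$ has $\nu-1$ roots and group $\mathfrak S_{\nu-1}$, then $G=\mathfrak S_\nu$. Indeed, $G$ is transitive, and by Proposition 5 a point stabilizer contains $\mathfrak S_{\nu-1}$.

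The smallest wheel and whirl have $\nu=2$, so their group is $\mathfrak S_2$. Deleting a spoke from a larger one leaves two pieces: the next smaller wheel or whirl, and a three-point piece. By the observation, all wheels and whirls have group $\mathfrak S_\nu$, as the theorem requires. For the other configurations we induct on $|E|$.

**Step 1: $\nu\le4$.** Transitivity settles $\nu=2$. The observation settles $\nu=3$, and also $\nu=4$ unless every deletion and contraction has two roots. In that remaining case, Lemma 8 shows that $L$ has no triangles or triads. But after dualizing if necessary, some $L\setminus e$ is 3-connected. It is then $U_{2,4}$ or $M(K_4)$, and has a triangle, a contradiction.

From now on, suppose that $\nu\ge5$ and that $G$ is solvable. By Lemma 9(a), it remains to show that $L$ is a conic or a cube. By induction, every piece of a deletion or contraction has at most four roots, or is a conic or a cube. In particular, **no deletion or contraction has exactly five roots**.

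**Step 2: no deletion or contraction is a conic or a cube.** Both types are self-dual (Section A.6), so it suffices to consider deletions.

Suppose that $L\setminus e$ is a conic, and that $e$ lies on $t\le3$ lines joining two of its points. By (3), $\nu=10-t$, and $L/e$ has $4-t$ roots.

- If $t=1$ or $t=2$, we can delete a point so that exactly one collinear triple remains. This deletion has five roots, which is impossible.
- If $t=3$, then $\nu=7$. The group $H_e$ fixes a root, so it is cyclic. But it maps onto the group of a conic, which has the subquotient $\mathfrak S_3$ by Proposition 5.
- If $t=0$, then $\nu=10$ is not a prime power, so $G$ is imprimitive. By Proposition 6, its blocks cut $\Omega_{/e}$ into equally many nonempty parts. The action of $H_e$ on $\Omega_{/e}$ is that of $\mathfrak S_4$, so there are four blocks. But 4 does not divide 10.

Suppose that $L\setminus e$ is a cube. For a vertex $i$, the contraction $L/i$ consists of $F_7^-$ and the image of $e$. If that image were a new point, $L/i$ would be a 3-connected plane configuration with eight points and at least five roots. This contradicts the induction hypothesis.

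Hence $\nu(L/i)=4$, and $e$ lies on a line joining $i$ to another vertex. As this holds for all $i$, the vertices lie on four lines through $e$. So $\nu(L/e)=1$ and $\nu=9$. Then $\nu(L\setminus i)=5$, which is impossible.

**Step 3: the roots come in pairs.** After dualizing if necessary, choose $e$ with $L\setminus e$ 3-connected. By Step 2 and induction, it has $m\in\{2,3,4\}$ roots and group $\mathfrak S_m$. We claim that $H_e$ acts faithfully on $\Omega_{/e}$.

If $G$ is imprimitive, every block meets $\Omega_{\setminus e}$ by Proposition 6. Since $\mathfrak S_m$ is primitive, there are exactly $m$ blocks, each with one root in $\Omega_{\setminus e}$. Every block also meets $\Omega_{/e}$. So an element fixing $\Omega_{/e}$ pointwise preserves each block, and is the identity.

If $G$ is primitive, then $\nu=\ell^k$, and every nonidentity element moves at least $\nu(1-1/\ell)$ roots. A nonidentity element fixing $\Omega_{/e}$ pointwise would give $\nu(1-1/\ell)\le m\le4$. This forces $m=4$ and $\nu\in\{5,8\}$. But then $G$ would have the subquotient $\mathfrak S_4$, contrary to Section 4. This proves the claim.

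By Proposition 7, $L/e$ is 3-connected. It too has at most four roots and a full symmetric group. The dual argument shows that $H_e$ also acts faithfully on $\Omega_{\setminus e}$. The two symmetric groups are therefore isomorphic, so $\nu=2m\in\{6,8\}$.

Now $G$ cannot be primitive: 6 is not a prime power, and in degree 8 there is the subgroup $H_e\cong\mathfrak S_4$. As shown above, $G$ then has $m$ blocks, each of size two.

**Step 4: identifying $L$.** By Proposition 6, for every $i$, each pair has one root in $\Omega_{\setminus i}$ and one in $\Omega_{/i}$. By Lemma 8, $L$ has no triangles or triads. The only triangle-free matroids in the table are $U_{3,5}$, $U_{4,6}$ and $(F_7^-)^*$, so $L\setminus e$ is one of these.

If it is $U_{3,5}$, then $L$ is $U_{3,6}$, and is a conic by Lemma 9(b). If it is $U_{4,6}$, then the absence of triads makes $L$ equal to $U_{4,7}$. This has ten roots rather than eight, so it does not occur.

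In the last case, $L$ has eight points and rank four. No three are collinear, and no five are coplanar. Each $L/i$ has seven points and four roots, so by (3) it has six three-point lines. Exactly three pairs of its points lie on none of these lines. They form a graph with even degrees, and hence are the three pairs in a three-element set $T_i$.

Thus the triples containing $i$ that lie in no four-point plane are exactly those inside $\{i\}\cup T_i$. If $T_i=\{a,b,c\}$, it follows that $T_a=\{i,b,c\}$. So the sets $\{i\}\cup T_i$ partition $E$ into two quadruples.

Adding these quadruples to the four-point planes gives a Steiner system $S(3,4,8)$. That system is unique, and consists of the affine planes of $\mathbb F_2^3$. Removing two complementary planes leaves the coplanar quadruples of an ordinary cube. Hence $L$ is a cube. ∎

# Part III. Proofs and technical details

## A Proofs for the Galois group

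### A.1 Proof of Proposition 4

The pairs $(z,g)\in L\times L^\perp$ with no zero coordinate, modulo $(z,g)\mapsto(cz,g/c)$, form an irreducible variety of dimension $|E|-1$. The generic fibre of $(z,g)\mapsto z\circ g$ is $\Omega(L)$. Hence $G(L)$ is transitive. Moreover, the field $K(z)$ generated by one root is the field of rational functions on $L\times L^\perp$ invariant under this scaling. In particular, each root is a generic point of $\mathbb P(L)$. The map $z\mapsto p/z$ identifies $\Omega(L)$ with $\Omega(L^\perp)$.

Let $L$ split along $E=T\sqcup T'$, and put $s:=p(T)$. The vectors of $L$ are obtained by joining vectors of $L_1$ and $L_2$ that agree at $*$. Take roots of $L_1$ and $L_2$ at the weights $(p|_T,-s)$ and $(p|_{T'},s)$, scale them to $z_*=1$, and join them. For every $u\in L$,

$$\sum_{e\in E}p_eu_e/z_e=su_*-su_*=0,$$

so the result is a root of $L$. Distinct pairs give distinct roots, and $\nu(L)=\nu(L_1)\nu(L_2)$ shows that there are no others.

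Let $K_1$ be generated by the roots of $L_1$ over $\mathbb C(p_i/s:i\in T)$, and define $K_2$ similarly. Then $K(L)$ is the compositum of $K_1$, $K_2$ and $\mathbb C(s)$. These fields are algebraically independent over $\mathbb C$, hence linearly disjoint. The Galois group is therefore the product. ∎

### A.2 Proof of Proposition 5

Choose $f\ne e$ and write $p=p'+t(\mathbf 1_e-\mathbf 1_f)$, where $p'$ is a weight on $E\setminus e$. Then $K=K'(t)$, where $K'$ is the field of rational functions of $p'$.

As $L$ is connected, the projection $L\to L\setminus e$ is an isomorphism, and $z_e$ does not vanish identically on $L$. A root of $L\setminus e$ is a generic point, so its lift to $L$ has $z_e\ne0$. It is a nondegenerate solution of the critical point equations of $L$ at $t=0$. By Hensel's lemma, it extends uniquely to a root of $L$ given by power series in $t$. All coordinates of this root are units, and its coefficients lie in the field generated over $K'$ by the original root.

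Apply the same argument to $L^\perp$. Each root of $L/e$ yields a root $g$ of $L^\perp$ with unit coordinates. Then $z=p/g$ is a root of $L$ whose coordinate $z_e$ has order one, the others being units.

We have found $\nu(L\setminus e)+\nu(L/e)=\nu(L)$ distinct roots, and so all of them. The completion of $K(L)$ at the resulting valuation is $\big(K(L\setminus e)K(L/e)\big)((t))$. Its Galois group over $K'((t))$ is $H_e$, and acts on coefficients. All extensions of the valuation are conjugate, so the statement holds for each. ∎

### A.3 Proof of Proposition 6

The group $H_e$ is transitive on each of the nonempty sets $\Omega_{/e}$ and $\Omega_{\setminus e}$. So all blocks meeting $\Omega_{/e}$ contain the same number $\alpha_e$ of its roots. Likewise, all blocks meeting $\Omega_{\setminus e}$ contain the same number $\gamma_e$ of roots from $\Omega_{/e}$. Neither number depends on the choice of valuation. We must show that $\alpha_e=\gamma_e$.

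Fix a root $z$, and let $w$ be the coordinatewise product of the roots in its block. Each ratio $w_i/w_j$ is fixed by the stabilizer of $z$. It is therefore a rational function on $L\times L^\perp$, by Section A.1. We compute its order along each irreducible hypersurface, extending that order to a valuation $v$ of $K(L)$.

The hypersurfaces $\{z_e=0\}$ and $\{g_e=0\}$ are all distinct, by 3-connectivity. Each maps dominantly to $\{p_e=0\}$, because $L/e$ and $L\setminus e$ are connected. By Proposition 5, the orders of $w_i/w_j$ along them are $\alpha_e(\delta_{ie}-\delta_{je})$ and $\gamma_e(\delta_{ie}-\delta_{je})$, respectively.

Along any other hypersurface, all the $p_e$ are units. If $v(w_i/w_j)\ne0$, then the coordinates of some root $z'$ do not all have the same valuation. Scale $z'$ so that the least of these is zero, and let $T\subsetneq E$ be the set where it is attained.

The reduction of $z'$ modulo $v$ is supported on $T$. It is a combination, over the residue field, of constant vectors $u\in L$ supported on $T$. Each such vector satisfies $\sum_{e\in T}p_eu_e/z'_e=0$. Reducing these identities and taking the same combination gives $v(p(T))>0$. So the hypersurface is a component of the zero set of

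$$p(T)=\sum_{e\in T}z_eg_e.$$

Since the $p_e$ are units, $2\le|T|\le|E|-2$. The left kernel of this bilinear form is $(L\cap\mathbb C^T)\oplus(L\cap\mathbb C^{E\setminus T})$, so its rank is $\lambda(T)\ge2$. A bilinear form of rank at least two is irreducible. Unique factorization now gives

$$\frac{w_i}{w_j}=c_{ij}\,\frac{z_i^{\alpha_i}g_i^{\gamma_i}}{z_j^{\alpha_j}g_j^{\gamma_j}}\prod_{2\le|T|\le|E|-2}p(T)^{m_{ijT}},\tag{4}$$

for nonzero constants $c_{ij}$ and integers $m_{ijT}$.

The left side is invariant under $(z,g)\mapsto(cz,g/c)$. Hence $\theta:=\alpha_i-\gamma_i$ does not depend on $i$, and

$$w_i/w_j=(z_i/z_j)^\theta\,h_{ij}\qquad\text{with }h_{ij}\in K.$$

Suppose that $\theta\ne0$, and let $z'$ be in the block of $z$. An automorphism taking $z$ to $z'$ fixes $w_i/w_j$, so $(z'_i/z'_j)^\theta=(z_i/z_j)^\theta$. Up to scale, $z'=\zeta\circ z$ for a constant vector $\zeta$ of roots of unity.

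Since $z$ is generic, $\zeta\circ L=L$. Then $L$ is a direct sum of subspaces supported on the level sets of $\zeta$, and connectivity forces all entries of $\zeta$ to be equal. Thus $z'=z$, and the blocks are singletons, contrary to assumption. So $\theta=0$. ∎

### A.4 Proof of Proposition 7

By Proposition 5, faithfulness means that $K(L\setminus e)\subseteq K(L/e)$. Suppose that the connected configuration $L/e$ has a 2-separation $T\sqcup T'$. Then $G(L/e)=G_1\times G_2$ maps onto $G(L\setminus e)$.

Use the notation of Section A.1 for $L/e$, and take $i\in T'$. Choose a valuation of $K_2$ above the divisor $p_i/s=0$. Extend it to $K(L/e)$ by changing the field of constants from $\mathbb C$ to $K_1(s)$. The extension lies above $p_i=0$ and is fixed by $G_1$.

The image of $G_1$ in $G(L\setminus e)$ therefore lies in the corresponding group $H_i$. That group is intransitive, because both $L\setminus e\setminus i$ and $(L\setminus e)/i$ are connected. So the image is an intransitive normal subgroup of a primitive group, and is trivial. The same holds for $G_2$. This contradicts the transitivity of $G(L\setminus e)$ on at least two roots. ∎

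### A.5 Proof of Lemma 8

Since $\nu\ge4$, we have $|E|\ge6$. Write $\operatorname{rk}^*$ for rank in the dual, so that $\lambda(T)=\operatorname{rk}T+\operatorname{rk}^*T-|T|$. No triangle is also a triad, since it would have $\lambda=1$. By duality, it suffices to rule out a triangle $\{i,j,k\}$.

In $L/j$, the points $i$ and $k$ coincide, so deleting $i$ does not change its invariant. Hence

$$\nu(L\setminus i)=\nu(L\setminus i\setminus j)+\nu(L/j).$$

By hypothesis, $\nu(L\setminus i)=\nu(L/j)=\nu/2$. So $L\setminus i\setminus j$ is disconnected. Let $X$ be a component not containing $k$. Returning $i$ and $j$ to the complement of $X$ raises its rank by at most one, so $\lambda(X)\le1$ in $L$. Thus $X$ is a single element $k'$, and $\{i,j,k'\}$ is a triad.

We have shown that any two elements of a triangle lie in a triad. Dually, any two elements of a triad lie in a triangle. In particular there are triads $\{i',j,k\}$, $\{i,j',k\}$ and $\{i,j,k'\}$. The primed elements are distinct, for otherwise $\{i,j,k\}$ would be a triad.

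A triangle containing $i'$ and $j$ must meet $\{i,j,k'\}$ twice. Its third element cannot be $i$, as $\{i',j,k\}$ would then be a triangle. So $\{i',j,k'\}$ is a triangle. By symmetry, so are $\{i,j',k'\}$ and $\{i',j',k\}$.

These six elements have rank and dual rank at most three, so their $\lambda$ is zero and they make up all of $E$. By (3), six points in a plane with four triangles have $\nu\le2$, a contradiction. ∎

### A.6 Proof of Lemma 9

(a) We first show that $s\circ L=L^\perp$ for a vector $s$ with no zero entry. This is the classical property of self-association (Eisenbud and Popescu, 2000).

For a conic, the six tensors $a_e\otimes a_e$ lie in a hyperplane of the six-dimensional space of symmetric tensors, and so are dependent. For a cube, the three pairs of opposite faces give three quadrics through all eight points. Any two of them vanish on an edge line on which the third does not, so they are independent. The eight tensors thus span at most $10-3=7$ dimensions, and are again dependent.

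A dependence $\sum_es_e\,a_e\otimes a_e=0$ says that $s\circ L\subseteq L^\perp$. The projection of $L$ to the support $T$ of $s$ is isotropic for a nondegenerate form, so $\operatorname{rk}T\le|T|/2$. In both matroids, the only nonempty set with this property is $E$. Comparing dimensions gives $s\circ L=L^\perp$.

Now $z\mapsto p/(s\circ z)$ is an involution of $\Omega(L)$ that commutes with $G(L)$. It has no fixed point, since $g$ is not proportional to $s\circ z$ for generic $(z,g)$. Its orbits are the required pairs, and there are at most four of them.

(b) In $U_{3,6}$, every nonzero vector of $L$ or $L^\perp$ has at least four nonzero coordinates. Suppose that all $p_e$ are units for a valuation. The coordinates of a root $z'$ with least valuation support the reduction of a vector of $L$. Those with greatest valuation support the reduction of a vector of $L^\perp$, namely a multiple of $p/z'$. These two sets cannot be disjoint, so all coordinates have the same valuation.

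Hence no factor $p(T)$ occurs in (4). For blocks of size two, $\alpha_e=\gamma_e=1$. So (4) says that the partner of $z$ is $c\circ g$, for a constant vector $c$. As $g$ is generic, $c\circ L^\perp=L$. The six tensors $a_e\otimes a_e$ are then dependent, which means that the six points lie on a conic. ∎

## B Proof of the main theorem, Theorem 1

**The regions.** Let the columns of $A$ indexed by $S$ have rank $k$. The vectors $Z=Ar$ in the definition of $V_S$ form a manifold of dimension $k-1$, and the vectors $g$ form one of dimension $N-k$. The map $(Z,g)\mapsto Z\circ g$ is injective, because the optimal $Z$ is unique. By invariance of domain, $V_S$ is open in the simplex. A source outside all regions has $Z$ on the relative boundary of the convex hull of its tight columns in (1), and such sources form a set of lower dimension.

The configuration $L$ of $S$ has a root for an open set of weights, so $\nu>0$ and $L$ is connected. By strict concavity, the optimal root $z=(1,Z)$ is nondegenerate, so it is analytic in $p$ on $V_S$. Roots are unchanged by rescaling $p$. Their Galois group over $\mathbb C(p)$ is therefore $G:=G(L)$.

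**(a) implies (c).** Since $p/z\in L^\perp$ and $z_0=1$, we have $\sum_xp_x\,dZ_x/Z_x=0$. Hence

$$d\Phi_\beta=-\sum_x\log Z_x\;dp_x.$$

The fields in (2) are closed under differentiation. So a tower containing $\Phi_\beta$ contains every $\log(Z_x/Z_{x'})$. After adjoining exponentials, it contains the optimal root.

We now use Liouville's classical argument (see Khovanskii, 2014). Suppose that $u_j$ is algebraic of degree $n$ over $F_j$. If $du_j$ has coefficients in $F_j$, then $u_j-\operatorname{Tr}(u_j)/n$ is constant, so $u_j\in F_j$. If $du_j/u_j$ has coefficients in $F_j$, then $u_j^n/\operatorname{Norm}(u_j)$ is constant, so the extension is cyclic. Every step of the tower is thus cyclic or purely transcendental.

At each step, the Galois group of the roots is replaced by a normal subgroup with cyclic quotient. It therefore always contains the last term $G^\infty$ of the derived series of $G$. At the top of the tower, it fixes the optimal root. So the normal subgroup $G^\infty$ of the transitive group $G$ has a fixed point, and is trivial. Thus $G$ is solvable, and (c) follows from Proposition 4 and Theorem 3.

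**(c) implies (b).** The pieces, and the vectors $s$ of Section A.6, are found by linear algebra over the field $\mathbb Q(A)$ generated by the $A_{xy}$. The product decomposition of the roots and their pairings are therefore defined over $\mathbb Q(A)(p)$. Over that field, the Galois group embeds in a product of copies of $\mathfrak S_4$ and $\mathfrak S_2\wr\mathfrak S_4$. It is solvable, so the roots are expressible by radicals.

**(b) implies (a).** This follows from $\Phi_\beta=-\sum_xp_x\log Z_x$. ∎

## C Calculations for the classical distortions, Corollary 2

If $N\le4$, then $|E|\le5$ and $\nu\le3$, so Theorem 1 applies.

For the rest, put $t:=e^{-\beta}$. Suppose that $A$ is invertible and that $A^{\mathsf T}g=\mathbf 1$ has a positive solution. Then every nonempty $S$ is a face, as is seen by slightly lowering the right side outside $S$. This holds at every slope for absolute error, where $g$ is proportional to $(1,1-t,\dots,1-t,1)$, and for $n$-bit words, where $g$ is constant. It holds for squared error at large $\beta$, where $A$ is close to the identity.

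For a two-letter face $\{y,y'\}$, suppose that $d(x,y)-d(x,y')$ takes $m\ge2$ distinct nonzero values. The configuration then has $m+1$ distinct points on a line, and its one piece with possibly more than one root has $\nu=m-1$.

**Weighted Hamming distortion.** For $x\notin S$, the vector $a_x$ is proportional to $a_0$. The configuration has rank $|S|$ and at most $|S|+1$ distinct points, so $\nu=1$.

**Squared error.** If $N\ge6$, the face $\{1,2\}$ has $N$ distinct nonzero differences, so it has a piece of rank two with $\nu\ge5$.

If $N=5$, take $S=\{2,3,4\}$. With $u=x-3$, the vector $a_x$ is proportional to $(t^{1+2u},1,t^{1-2u})$. These five points determine the smooth conic $X_1X_3=t^2X_2^2$, which misses $a_0$. The point $a_0$ is collinear with those indexed by $u\ne u'$ only if

$$1+t^{2u+2u'}=t^{2u+1}+t^{2u'+1}.$$

The exponents are even on the left and odd on the right, so this holds for only finitely many $t$. For large $\beta$, the configuration is therefore $U_{3,6}$ and is not a conic.

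**Absolute error.** If $N\ge6$, the face $\{1,6\}$ has the differences $\pm1,\pm3,\pm5$, so $\nu=5$.

If $N=5$, then $|E|=6$, and $\nu\le4$ unless $|S|=3$. In that case consider the two letters $x\notin S$. If $x$ lies outside the range of $S$, then $a_x$ is proportional to the row of the nearest letter of $S$. Otherwise $a_x$ is collinear with the rows of its two neighbours in $S$, since between them each column is a combination of $t^x$ and $t^{-x}$. So there is a repeated point, or there are two collinear triples. In either case $\nu\le4$.

**Binary words.** For $n\le2$ we have $N\le4$. For $n\ge3$, let $S$ consist of the first three unit words. Then $a_x$ is proportional to $(t^{-2x_1},t^{-2x_2},t^{-2x_3})$. There are seven distinct points: $a_0$, and $a_0+\alpha\mathbf 1_i$ for $i=1,2,3$ and $\alpha\in\{t^{-2}-1,\ t^2-1\}$. They lie on three lines through $a_0$.

Three points $a_0+\alpha_i\mathbf 1_i$, one from each line, are collinear only if $1+\sum_i1/\alpha_i=0$. If $j$ of the $\alpha_i$ equal $t^{-2}-1$, this expression is

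$$\frac{(j-1)t^2+j-2}{1-t^2},$$

which is nonzero for $j=0,1,2,3$. So there are exactly three collinear triples, and (3) gives $\nu=7$. As 7 is prime, some piece has seven roots, and condition (c) fails. ∎
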